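\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmat}{\mathbb{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A One-Point Proof of Randomized Subspace Nesterov Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Omiya, Poirion and Takeda showed that Nesterov acceleration is possible when only
a random low-dimensional sketch of each gradient is available. Their rates, for
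convex and for strongly convex objectives under matrix smoothness, rest on two
separate Lyapunov computations and on spectral lower bounds for the sketch
constants.

We prove both rates, for the same algorithms and with no loss in hypotheses or
constants, by one short argument. When the minimizer in the one-step inequality
is replaced by a free variable, the two sides have the same gradient, so it is
enough to compare them at one point. We choose a point where the left side is at
most the objective value at the query point, by the descent estimate, and the
right side is at least that value, by convexity. No cross term arises, strong
convexity needs no separate one-step computation, and the spectral bounds are
not used.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note concerns first-order methods for the problem
\[
\min_{x\in\R^d} f(x),
\]
where \(f\) is differentiable and either convex or \(\mu\)-strongly convex. We fix
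a minimizer \(x^\star\) and write \(f^\star\coloneqq f(x^\star)\). For \(L\)-smooth
\(f\), the accelerated gradient method of Nesterov
\cite{nesterov1983,nesterov2004} has error \(\mathcal O(1/N^2)\) after \(N\) steps
in the first case, and \(\mathcal O((1-\sqrt{\mu/L})^N)\) in the second.

\paragraph{Acceleration in random subspaces.}
A randomized subspace method \cite{kozak2021} works with
\(PP^\top\nabla f\) for a random matrix \(P\in\R^{d\times r}\). Omiya, Poirion and
Takeda \cite{omiya2026} introduced two accelerated methods of this kind, RS-NAG-C
and RS-NAG-SC. Their main result \cite[Theorems~3.3 and~4.3]{omiya2026} is that
Nesterov's rates hold in expectation with \(L\) replaced by \(L\omega\ell\), where
\(\omega\) and \(\ell\) are second-moment constants of the sketch.

\paragraph{Limitations of existing proofs.}
Both methods keep an iterate \(x_k\), a query point \(y_k\) and an auxiliary point
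\(z_k\). Each proof in \cite{omiya2026} expands \(\norm{z_{k+1}-x^\star}^2\). This
produces an inner product with the gradient, which is split by means of the
definition of \(y_k\) and then matched with convexity inequalities. The strongly
convex proof also expands the squared norm of a convex combination and cancels
the resulting multiple of \(\norm{y_k-x^\star}^2\). The other techniques that we
know for randomized acceleration involve algebra of the same kind; see
Table~\ref{tab:comparison} and Appendix~\ref{app:related}.

\begin{table}[t]
\centering
\caption{Ways to analyze one accelerated step. Here \(\theta\) is the averaging
weight of the step, and \(w_k\) is the update of \(z_k\) with its gradient term left
out. All four approaches also use a descent estimate and convexity.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llp{0.41\textwidth}@{}}
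\toprule
Technique & Point of evaluation & Algebra required \\
\midrule
Lyapunov function \cite{omiya2026,nesterov2012,nesterovstich2017}
& \(x^\star\)
& Expand a square and split the cross term; if \(\mu>0\), bound
\(\norm{w_k-x^\star}^2\) and cancel \(\norm{y_k-x^\star}^2\). \\
Estimate sequence \cite{nesterov2004,leesidford2013,luxiao2015}
& \(y_k\)
& Expand a square to obtain a recursion for the minimum values, then remove its
cross term. \\
Surrogate function \cite{kulunchakov2019}
& \(u=(1-\theta)x_k+\theta x^\star\)
& Rewrite two distances to \(u\); if \(\mu>0\), bound \(\norm{u-y_k}^2\) and cancel
\(\norm{x_k-x^\star}^2\). \\
\midrule
\textbf{This note}
& \(w_k\)
& Read off from the \(z\)-update that two gradients agree. \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our approach and contributions.}
This suggests a question:
\begin{center}
\emph{Can both rates be proved by one argument in which these terms never appear?}
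\end{center}
They can. Write a free variable \(v\) in place of \(x^\star\) in the one-step
inequality, and replace \(f(v)\) by its lower model at \(y_k\). The update of \(z_k\)
says precisely that the two sides now have the same gradient in \(v\). We may
therefore check the inequality at any point we like. At \(v=w_k\) it reads
\[
\text{left side}\ \le\ f(y_k)\ \le\ \text{right side},
\]
where the first inequality is the descent estimate and the second is convexity.

\begin{itemize}
\item \textbf{One argument for both methods.}
The comparison at \(w_k\) proves Proposition~\ref{prop:step}. The Lyapunov
inequalities of both methods are instances of it.
\item \textbf{No spectral estimates.}
The strongly convex theorem includes the claim \(\mu\le L\omega\ell\). In
\cite{omiya2026} this depends on Proposition~2.3 there, proved by a rank--trace
inequality and a spectral decomposition. Here it follows from the descent
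estimate.
\item \textbf{Full strength.}
Theorems~\ref{thm:convex} and~\ref{thm:strong} contain Theorems~3.3 and~4.3 of
\cite{omiya2026}. Their proofs, in
Appendices~\ref{app:prelim}--\ref{app:strong}, rely on none of the cited works.
\end{itemize}
The algorithms, rates and potential functions are those of \cite{omiya2026}, and
the averaging of quadratic models is Nesterov's. What we add is the comparison at
\(w_k\) and the shorter proof that results.

\paragraph{Notation.}
We write \(\norm{\cdot}\) for the Euclidean norm and its operator norm, and
\(\preceq\) for the positive semidefinite order. For the starting point \(x_0\), let
\(R_0\coloneqq\norm{x_0-x^\star}\) and \(\Delta_0\coloneqq f(x_0)-f^\star\).

\section{Preliminaries}
\label{sec:prelim}

\subsection{Oracle complexity}
As in \cite{omiya2026}, one oracle call returns one directional derivative. An
iteration of either method needs only \(P_k^\top\nabla f(y_k)\in\R^r\), so \(N\)
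iterations cost \(rN\) calls.

\subsection{Problem setting and sketch assumptions}
The hypotheses are those of \cite{omiya2026}, with its two convexity assumptions
merged into one.

\begin{assumption}[Matrix smoothness]
\label{ass:smooth}
The function \(f:\R^d\to\R\) is differentiable, and some nonzero matrix
\(\Lmat\succeq0\), with norm \(L\coloneqq\norm{\Lmat}\), satisfies
\begin{equation}
f(v)\le f(y)+\ip{\nabla f(y)}{v-y}+\tfrac12(v-y)^\top\Lmat(v-y)
\qquad(v,y\in\R^d).
\label{eq:smooth}
\end{equation}
\end{assumption}

\begin{assumption}[Sketch moments]
\label{ass:sketch}
The random matrix \(P\in\R^{d\times r}\) and the constants \(\omega,\ell>0\) satisfy
\[
\E[PP^\top]=I_d,\qquad
\E[(PP^\top)^2]\preceq\omega I_d,\qquad
\E[PP^\top\Lmat PP^\top]\preceq\ell L\,I_d .
\]
\end{assumption}

\begin{assumption}[Convexity with modulus \(\mu\ge0\)]
\label{ass:convex}
The function \(f\) has a minimizer \(x^\star\), and
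\begin{equation}
f(v)\ge q_y(v)\coloneqq f(y)+\ip{\nabla f(y)}{v-y}+\frac\mu2\norm{v-y}^2
\qquad(v,y\in\R^d).
\label{eq:model}
\end{equation}
\end{assumption}

For \(\mu=0\), inequality \eqref{eq:model} is convexity. For \(\mu>0\) it is
\(\mu\)-strong convexity, and a unique minimizer then exists automatically.
Throughout, we put
\[
K\coloneqq L\omega\ell .
\]
The algorithms draw independent copies \(P_0,P_1,\dots\) of \(P\), and \(\E_k\) denotes
expectation conditional on \(P_0,\dots,P_{k-1}\).

\subsection{One-step estimates}
Smoothness and the two second-moment bounds are used only in the following
standard estimate.

\begin{lemma}[Descent]
\label{lem:descent}
Under Assumptions~\ref{ass:smooth}--\ref{ass:convex}, let \(y\in\R^d\) and
\(G\coloneqq PP^\top\nabla f(y)\). Then
\[
\E\Bigl[f\Bigl(y-\frac{G}{L\ell}\Bigr)+\frac{\norm{G}^2}{2K}\Bigr]\le f(y).
\]
\end{lemma}

The next statement covers an iteration of either method.

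\begin{proposition}[One accelerated step]
\label{prop:step}
Under Assumptions~\ref{ass:smooth}--\ref{ass:convex}, let \(\theta\in(0,1]\),
\(\gamma\coloneqq K\theta^2\) and \(c\coloneqq\gamma-\theta\mu\), and suppose that
\(c\ge0\). Let \(x,y,z,w\in\R^d\) satisfy
\begin{equation}
y=(1-\theta)x+\theta w,\qquad \gamma w=cz+\theta\mu y,
\label{eq:coupling}
\end{equation}
and set
\[
G\coloneqq PP^\top\nabla f(y),\qquad
x^+\coloneqq y-\frac{G}{L\ell},\qquad
z^+\coloneqq w-\frac{\theta}{\gamma}G .
\]
Then, for every \(v\in\R^d\),
\begin{equation}
\E\Bigl[f(x^+)+\frac\gamma2\norm{v-z^+}^2\Bigr]
\le(1-\theta)f(x)+\theta f(v)+\frac c2\norm{v-z}^2 .
\label{eq:step}
\end{equation}
\end{proposition}

Both statements are proved in Appendix~\ref{app:prelim}. In the algorithms below,
\(x_k,y_k,z_k\) depend only on \(P_0,\dots,P_{k-1}\), and \(P_k\) is independent of
these. Hence Proposition~\ref{prop:step} can be applied to iteration \(k\) with
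\(\E_k\) in place of \(\E\).

\section{RS-NAG for convex problems}
\label{sec:convex}

Algorithm~\ref{alg:convex} recalls the method for convex objectives. Its
iteration is the case \(\mu=0\), \(w=z\) of Proposition~\ref{prop:step}.

\begin{algorithm}[ht]
\caption{RS-NAG-C \cite{omiya2026}}
\label{alg:convex}
\begin{algorithmic}[1]
\State \(m\gets1/(2L\ell)\), \(A_0\gets0\), \(z_0\gets x_0\)
\For{\(k=0,1,2,\dots\)}
\State \(a_{k+1}\gets\bigl(m+\sqrt{m^2+2\omega mA_k}\bigr)/\omega\),\quad
       \(A_{k+1}\gets A_k+a_{k+1}\)
\State \(y_k\gets(A_kx_k+a_{k+1}z_k)/A_{k+1}\),\quad
       \(G_k\gets P_kP_k^\top\nabla f(y_k)\)
\State \(x_{k+1}\gets y_k-G_k/(L\ell)\)
\State \(z_{k+1}\gets z_k-a_{k+1}G_k\)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:convex}
Under Assumptions~\ref{ass:smooth}--\ref{ass:convex} with \(\mu=0\), the iterates
of Algorithm~\ref{alg:convex} satisfy
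\[
\E[f(x_N)-f^\star]\le\frac{2L\omega\ell\,R_0^2}{(N+1)^2}
\qquad(N\ge1).
\]
Expected error \(\epsilon\) is therefore reached within
\(\mathcal O\bigl(R_0\sqrt{L\omega\ell/\epsilon}\bigr)\) iterations and
\(\mathcal O\bigl(R_0\sqrt{L\omega\ell r^2/\epsilon}\bigr)\) oracle calls.
\end{theorem}

This implies \cite[Theorem~3.3]{omiya2026}, which has \(N^2\) in the denominator.
The proof is in Appendix~\ref{app:convex}.

\section{RS-NAG for strongly convex problems}
\label{sec:strong}

Algorithm~\ref{alg:strong} recalls the method for strongly convex objectives. Its
iteration is the case \(\gamma=\mu\) of Proposition~\ref{prop:step}.

\begin{algorithm}[ht]
\caption{RS-NAG-SC \cite{omiya2026}}
\label{alg:strong}
\begin{algorithmic}[1]
\State \(\theta\gets\sqrt{\mu/(L\omega\ell)}\), \(z_0\gets x_0\)
\For{\(k=0,1,2,\dots\)}
\State \(y_k\gets(x_k+\theta z_k)/(1+\theta)\),\quad
       \(G_k\gets P_kP_k^\top\nabla f(y_k)\)
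\State \(x_{k+1}\gets y_k-G_k/(L\ell)\)
\State \(z_{k+1}\gets(1-\theta)z_k+\theta y_k-(\theta/\mu)G_k\)
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:strong}
Under Assumptions~\ref{ass:smooth}--\ref{ass:convex} with \(\mu>0\),
Algorithm~\ref{alg:strong} has \(\theta\in(0,1]\), and its iterates satisfy
\[
\E[f(x_N)-f^\star]\le2(1-\theta)^N\Delta_0
\qquad(N\ge0).
\]
Expected error \(\epsilon\) is therefore reached within
\(\mathcal O\bigl(\sqrt{L\omega\ell/\mu}\,\log(\Delta_0/\epsilon)\bigr)\) iterations
and \(\mathcal O\bigl(\sqrt{L\omega\ell r^2/\mu}\,\log(\Delta_0/\epsilon)\bigr)\)
oracle calls.
\end{theorem}

This is \cite[Theorem~4.3]{omiya2026}. The proof is in
Appendix~\ref{app:strong}.

\section{Conclusion}

Both RS-NAG rates follow from comparing two quadratics at one point, and each
part of the iteration has one role in that comparison. The \(z\)-update makes the
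quadratics differ by a constant. At \(w_k\), the \(x\)-update puts the first below
\(f(y_k)\), and the choice of \(y_k\) puts the second above it. The resulting
conditional inequalities, \eqref{eq:lyap-convex} and \eqref{eq:lyap-strong}, are
also the ones from which \cite[Appendix~I]{omiya2026} derives its
high-probability and almost-sure bounds, so those derivations apply unchanged.

\appendix

\section{Related work}
\label{app:related}

\subsection{Estimate sequences and Lyapunov functions}

Averaging a quadratic with the lower model \(q_y\) is the estimate-sequence
construction of Nesterov \cite[Section~2.2]{nesterov2004}, which was extended to
random coordinates in \cite{leesidford2013,luxiao2015}. Nesterov also finds the
constant term of the averaged quadratic by evaluating it at a point. He uses
\(y_k\), which leads to a recursion for the minimum values that contains a cross
term and a squared distance. Our proof descends from his, but at \(w_k\) the
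required inequality is immediate and the minimum values are never computed. We
have not seen this shortcut in the literature.

The potentials in \eqref{eq:lyap-convex} and \eqref{eq:lyap-strong} are
classical; see \cite{bansal2019}. The point \(w_k\) is not new either. It appears
in \cite{omiya2026} as an abbreviation, shifted by \(x^\star\). Nesterov and Stich
\cite{nesterovstich2017} use it, with relations of the form
\eqref{eq:coupling}, to treat convex and strongly convex coordinate descent
together. Both papers then expand the distance to \(x^\star\). Lyapunov analyses
for unbiased gradient estimates with multiplicative noise are given in
\cite{vaswani2019,gupta2024,yu2026}; their rates correspond to the choice
\(\ell=\omega\).

\subsection{Relation to generic stochastic acceleration}

Kulunchakov and Mairal \cite{kulunchakov2019} accelerate any method that supplies
suitable random surrogates of \(f\). For the surrogate
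\(v\mapsto f(y)+\ip{G}{v-y}+\frac K2\norm{v-y}^2\), Lemma~\ref{lem:descent} is
their condition \((\mathcal H_3)\) with zero error. After matching the recursions,
one can thus also obtain the RS-NAG rates for \(K>\mu\) from their Proposition~1,
including the denominator \((N+1)^2\). That proposition contains the whole
acceleration argument, and we do not use it. Like the deterministic proof in
\cite{chambolle2016}, it works at the point \((1-\theta)x_k+\theta x^\star\), which
entails the additional steps listed in Table~\ref{tab:comparison}.

\section{Missing Proofs for Section~\ref{sec:prelim}}
\label{app:prelim}

In both proofs, \(g\coloneqq\nabla f(y)\). Assumption~\ref{ass:sketch} gives
\begin{equation}
\E G=g,\qquad
\E[G^\top\Lmat G]\le\ell L\norm g^2,\qquad
\E\norm G^2\le\omega\norm g^2 .
\label{eq:moments}
\end{equation}
All expectations in this appendix are finite, by \eqref{eq:smooth},
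\eqref{eq:moments} and \(f\ge f^\star\).

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By \eqref{eq:smooth} and then \eqref{eq:moments},
\[
\E f\Bigl(y-\frac{G}{L\ell}\Bigr)
\le f(y)-\frac{\ip{g}{\E G}}{L\ell}+\frac{\E[G^\top\Lmat G]}{2L^2\ell^2}
\le f(y)-\frac{\norm g^2}{2L\ell}
\le f(y)-\frac{\E\norm G^2}{2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Since \(q_y\le f\), it suffices to prove \(U\le W\) for the quadratic functions
\[
U(v)\coloneqq\E\Bigl[f(x^+)+\frac\gamma2\norm{v-z^+}^2\Bigr],
\qquad
W(v)\coloneqq(1-\theta)q_y(x)+\theta q_y(v)+\frac c2\norm{v-z}^2 .
\]
By \(\gamma=c+\theta\mu\) and the second relation in \eqref{eq:coupling},
\[
\nabla U(v)=\gamma(v-\E z^+)=\gamma(v-w)+\theta g
=c(v-z)+\theta\mu(v-y)+\theta g=\nabla W(v).
\]
Hence \(W-U\) is constant, and we may compare the two functions at \(v=w\):
\[
U(w)=\E\Bigl[f(x^+)+\frac{\norm G^2}{2K}\Bigr]
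\le f(y)=q_y(y)
\le(1-\theta)q_y(x)+\theta q_y(w)
\le W(w).
\]
The first equality uses \(\gamma=K\theta^2\). The three inequalities are
Lemma~\ref{lem:descent}, convexity of \(q_y\) at \(y=(1-\theta)x+\theta w\), and
\(c\ge0\).
\end{proof}

\section{Missing Proofs for Section~\ref{sec:convex}}
\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Since \(K=\omega/(2m)\), the definition of \(a_{k+1}\) reads
\(Ka_{k+1}=\frac12+\sqrt{\frac14+KA_k}\), and so \(Ka_{k+1}^2=A_{k+1}\). Apply
Proposition~\ref{prop:step} to \((x,y,z,w)=(x_k,y_k,z_k,z_k)\) with
\(\theta=a_{k+1}/A_{k+1}\). Then \(c=\gamma=1/A_{k+1}\) and
\(\theta/\gamma=a_{k+1}\), so \eqref{eq:coupling} holds and
\((x^+,z^+)=(x_{k+1},z_{k+1})\). In \eqref{eq:step}, take \(v=x^\star\), subtract
\(f^\star\) and multiply by \(A_{k+1}\):
\begin{equation}
\E_k\Bigl[A_{k+1}\bigl(f(x_{k+1})-f^\star\bigr)
+\tfrac12\norm{z_{k+1}-x^\star}^2\Bigr]
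\le A_k\bigl(f(x_k)-f^\star\bigr)+\tfrac12\norm{z_k-x^\star}^2 .
\label{eq:lyap-convex}
\end{equation}
All terms are nonnegative, so taking expectations and iterating gives
\(A_N\E[f(x_N)-f^\star]\le R_0^2/2\). Finally, \(KA_1=1\) and
\(\sqrt{KA_{k+1}}=Ka_{k+1}\ge\frac12+\sqrt{KA_k}\), whence
\(A_N\ge(N+1)^2/(4K)\). This proves the bound, which is at most \(\epsilon\) once
\(N\ge R_0\sqrt{2K/\epsilon}\). The oracle count is \(rN\).
\end{proof}

\section{Missing Proofs for Section~\ref{sec:strong}}
\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take any \(y\ne x^\star\), so that \(g\coloneqq\nabla f(y)\ne0\). By
\eqref{eq:model}, Lemma~\ref{lem:descent} and
\(\E\norm G^2\ge\norm{\E G}^2=\norm g^2\),
\[
f(y)-\frac{\norm g^2}{2\mu}=\min_v q_y(v)\le f^\star
\le f(y)-\frac{\norm g^2}{2K}.
\]
Thus \(\mu\le K\), that is, \(\theta\in(0,1]\).

Apply Proposition~\ref{prop:step} to \((x_k,y_k,z_k,w_k)\) with
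\(w_k\coloneqq(1-\theta)z_k+\theta y_k\). Here \(\gamma=\mu\) and
\(c=(1-\theta)\mu\ge0\), so \((x^+,z^+)=(x_{k+1},z_{k+1})\) and the second relation
in \eqref{eq:coupling} holds. The first holds because
\[
(1-\theta)x_k+\theta w_k=(1-\theta)(x_k+\theta z_k)+\theta^2y_k
=(1-\theta^2)y_k+\theta^2y_k=y_k .
\]
In \eqref{eq:step}, take \(v=x^\star\) and subtract \(f^\star\):
\begin{equation}
\E_k\Bigl[f(x_{k+1})-f^\star+\frac\mu2\norm{z_{k+1}-x^\star}^2\Bigr]
\le(1-\theta)\Bigl(f(x_k)-f^\star+\frac\mu2\norm{z_k-x^\star}^2\Bigr).
\label{eq:lyap-strong}
\end{equation}
Taking expectations and iterating gives
\(\E[f(x_N)-f^\star]\le(1-\theta)^N(\Delta_0+\frac\mu2R_0^2)\), and
\(\frac\mu2R_0^2\le\Delta_0\) by \eqref{eq:model} with \(y=x^\star\) and \(v=x_0\).
This proves the bound, which is at most \(\epsilon\) once
\(N\ge\sqrt{K/\mu}\,\log(2\Delta_0/\epsilon)\). The oracle count is \(rN\).
\end{proof}

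\end{document}
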